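# Kernighan–Lin Reaches the Exact Recovery Threshold of the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting a graph into two equal halves with few edges between them is a basic task in clustering and circuit design. The Kernighan–Lin algorithm has been a standard heuristic for it since 1970. Guarantees for local search of this kind have required either a good initial partition or a much stronger signal than spectral methods need.

We show that Kernighan–Lin needs neither. Consider two communities of size $n$, with edge probabilities $a\log n/n$ inside and $b\log n/n$ across. Started from one uniformly random bisection, the algorithm recovers the communities exactly, in near-linear time, whenever $\sqrt a-\sqrt b>1$. No algorithm can do so when $\sqrt a-\sqrt b<1$.

The proof rests on a feedback effect caused by always moving a vertex of largest gain. This effect amplifies the accidental imbalance of the initial bisection within the first quarter of the first pass.

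## 1 Introduction

Graph partitioning software relies heavily on local search. Worst-case analysis does little to explain why this works, so it is natural to study random graphs with a hidden partition. The standard such model is the Stochastic Block Model, where the limit of exact recovery is known [1, 17].

Cohen-Addad, Kosowski, Mallmann-Trenn and Saulpic [7] analyzed a balanced version of Louvain in this model. Their algorithm repeatedly performs a random improving swap. With edge probabilities $p$ and $q$, they proved recovery from a random bisection when $(p-q)/\sqrt p\ge 200n^{-1/6+\varepsilon}$, which forces an average degree above $n^{2/3}$. Their experiments suggest that local search works much closer to the information-theoretic limit. They also name Kernighan–Lin as a further target for analysis.

**The Kernighan–Lin algorithm.** The algorithm of Kernighan and Lin [14] performs the best available swap, even if it worsens the cut, and then locks the two vertices. When all vertices are locked, it returns to the best bisection seen and begins another pass. It has no parameters. Every choice depends on the gains of all unlocked vertices, so no edge can be treated as independent of the past.

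This leads to our question: is Kernighan–Lin, started with no information, as powerful as the best possible algorithm?

### 1.1 Our Results

Throughout, $a>b>0$ are constants, and
$$p=\frac{a\log n}{n},\qquad q=\frac{b\log n}{n},\qquad d=n(p+q).$$
The graph $G\sim\mathrm{SBM}(n,p,q)$ has communities $V_1,V_2$ of size $n$ each. A bisection $(A,B)$ has *imbalance* $\Delta=|A\cap V_1|-n/2$.

We first treat initial bisections that are weakly correlated with the communities.

**Theorem 1.1** (Warm Start). *With high probability, the following holds for every initial bisection with $|\Delta|\ge nd^{-0.3}/4$. Every pass of Kernighan–Lin ends with $o(n)$ misclassified vertices. If $\sqrt a-\sqrt b>1$, the algorithm stops at $\{V_1,V_2\}$ after $O(\log n)$ passes.*

A random bisection has imbalance of order only $\sqrt n$. Our main result is that this suffices.

**Theorem 1.2** (Cold Start). *Run Kernighan–Lin on $G\sim \mathrm{SBM}(n,p,q)$ from a uniformly random bisection, breaking ties at random. With high probability:*

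1. *If $(a-b)^2>a+b$, only $o(n)$ vertices are misclassified after two passes.*
2. *If $\sqrt a-\sqrt b>1$, the algorithm outputs $\{V_1,V_2\}$ after $O(\log n)$ passes, in total time $n\operatorname{polylog}n$.*

The constant in the second statement is optimal, since exact recovery is impossible when $\sqrt a-\sqrt b<1$ [1, 17]. Both theorems are asymptotic, and the proof gives no useful bound on how large $n$ must be.

### 1.2 Comparison to Previous Work

Bui, Chaudhuri, Leighton and Sipser [4] used planted bisections to test Kernighan–Lin experimentally. Jerrum and Sorkin [13] analyzed the Metropolis algorithm, and Carson and Impagliazzo [5] analyzed hill-climbing. These two results and the cold start theorem of [7] require polynomially large degrees. A parallel modularity heuristic is studied in [8], and Bhamidi et al. [3] exhibit obstacles to local modularity moves with three or more communities.

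The threshold itself is attained by two-stage procedures [17], semidefinite programming [11] and spectral methods [2]. Theorem 1.2 shows that Kernighan–Lin attains it too. It makes no claim about the random-swap rule of [7], because the choice of the best swap is essential to our proof.

From [7] we take the division into warm and cold starts and the use of read-2 concentration. Describing an exploration by independently dying half-edges is an idea familiar from Janson and Luczak [12]. Particle systems with selection are known to lead to free boundary problems, as in Durrett and Remenik [9], and we use the classical random walk representation of such problems. The main difficulty here is that the quantity we must follow starts at the scale of the random fluctuations.

### 1.3 Roadmap

Section 2 defines the algorithm. Section 3 treats the warm start and Section 4 the cold start. The lemmas are proved in the supplementary material, which begins with the standard tools we use.

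## 2 Preliminaries and Notations

In $\mathrm{SBM}(n,p,q)$, edges appear independently, with probability $p$ inside a community and $q$ across. Let $\theta=(a-b)/(a+b)$.

The *gain* $D_v$ of a vertex is its number of neighbors on the other side minus its number of neighbors on its own side. Swapping $u\in A$ and $v\in B$ decreases the cut by the *swap value* $D_u+D_v-2\cdot 1_{uv\in E}$.

**The algorithm.** A *pass* starts with all vertices unlocked and repeats the following $n$ times:

1. Choose an unlocked pair $u\in A$, $v\in B$ of maximum swap value.
2. Swap the two vertices and lock them.

To break ties, $u$ is uniform among the vertices of $A$ in an optimal pair, and $v$ is uniform among its optimal partners. The pass ends at the bisection of smallest cut that it visited. The algorithm stops when a pass brings no improvement.

We name the communities so that the initial imbalance is nonnegative. Following [7], a vertex is *good* if it should be moved, that is, if it lies in $A\cap V_2$ or $B\cap V_1$. Otherwise it is *bad*.

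"With high probability" means with probability $1-o(1)$. A quantity is *negligible* if it is $d^{-\omega(1)}$. Every negative power of $n$ is negligible. The letters $C$ and $c_0$ denote positive constants whose values may change.

## 3 Warm Start

Put $\omega=2\Delta/n$. If $\omega\ge d^{-0.3}/2$, most good vertices have a much larger gain than most bad vertices. The exceptional vertices change as the algorithm runs, but a spectral bound limits their total effect. The following lemma applies even in the middle of a pass.

**Lemma 3.1** (proved in SuppMat B). *With high probability, every pass that has $\omega\ge d^{-0.3}/2$ after $j_0\le n/4$ swaps ends with $|\omega|\ge1-2j_0/n-o(1)$.*

Close to the hidden partition, each pass removes most of the remaining errors.

**Lemma 3.2** (proved in SuppMat B). *Assume $\sqrt a-\sqrt b>1$. With high probability, every pass that starts with $k=o(n)$ misclassified vertices ends with at most $o(1)\cdot k$.*

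Theorem 1.1 follows from these lemmas, with $j_0=0$.

## 4 Cold Start

The idea is as follows. Moving good vertices raises the gains of the other good vertices relative to the bad ones. The algorithm always takes a vertex of top gain, so even a tiny advantage changes which vertices move next, and this increases the advantage.

Section 4.1 expresses the advantage as a *gap* between two coupled particles. Section 4.2 gives lower bounds on the growth of the gaps, and Section 4.3 combines them.

Assume $(a-b)^2>a+b$. We can then fix constants $\gamma,\tau$ with
$$0<\gamma<4\theta^2,\qquad \frac1{\gamma(a+b)}<\tau<\frac14. \tag{1}$$
With high probability the initial imbalance $\Delta_0$ lies between $\sqrt n/\log d$ and $\sqrt n\log d$. We condition on such an initial bisection. Its good and bad vertices on the two sides form four *classes*, which stay fixed during the first pass.

A swap consists of two *moves*, the first from $A$. Each move takes $d/(4n)$ units of time, so at time $t$ a fraction $2t/d$ of the vertices is locked. We ignore the rounding of times to moves.

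Let $m_A(t)$ be the number of good vertices moved from $A$ minus the number of bad ones, and define $m_B(t)$ likewise. Let $K$ be the first time at which
$$t=t_{\max}:=\tau d/2\qquad\text{or}\qquad \max(|m_A|,|m_B|)\ge nd^{-0.3}.$$
Up to time $K$, the locked fraction of each class is $2t/d+O(d^{-0.3})$. We use the scales
$$H=d^{0.37},\quad \ell=d^{0.51},\quad t_1=d^{0.735},\quad t_2=d^{0.74},\quad t_3=\frac d{\log d},\quad t_4=t_{\max}-d^{0.95}.$$

### 4.1 The Probability of Moving a Vertex

For classes $c,c'$, let $\lambda_{cc'}$ be $|c'|$ times the edge probability between them. Let $h_{cc'}=-1$ if they are on the same side, and $h_{cc'}=1$ otherwise.

Let $E_{cc'}(t)$ count the ordered adjacent pairs of unlocked vertices in $c\times c'$. For $c\ne c'$, let $s_{cc'}(t)$ be the product of the ratios $E_{cc'}(\text{after})/E_{cc'}(\text{before})$ over the moves of vertices of $c'$ before time $t$. Put $s_{cc}(t)=\sqrt{E_{cc}(t)/E_{cc}(0)}$. Then
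$$E_{cc'}(t)=E_{cc'}(0)\,s_{cc'}(t)\,s_{c'c}(t). \tag{2}$$

Given the run, we define a *particle* of class $c$ using fresh randomness. All probabilities about particles are conditional on the run.

- The particle has independent $\mathrm{Poisson}(\lambda_{cc'})$ numbers of *stubs* of each type $c'$.
- Stubs are *hit* independently. A stub of type $c'$ is still unhit at time $t$ with probability $s_{cc'}(t)$.
- An unhit stub contributes $h_{cc'}$ to the particle's gain $D(t)$, and a hit stub contributes $-h_{cc'}$.
- Just before a move from its side, let $\mathrm{top}(t)$ be the largest gain of an unlocked vertex on that side, and let $k(t)$ vertices attain it. Independently, set $\beta(t)=\mathrm{top}(t)$ with probability $1/k(t)$, and $\beta(t)=\mathrm{top}(t)+1$ otherwise. The particle is *marked* if $D(t)\ge\beta(t)$.

A particle is *alive* until its first mark. Let $F_c^h(t)$ be the probability of a mark before time $t$ when $h$ is added to the gain throughout.

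**Lemma 4.1** (proved in SuppMat C). *With high probability, the following hold for all $t\le K$, with additive error $n^{-1/2}d^{C}$.*

1. *The locked fraction of class $c$ is $F_c^0(t)$. The fraction that is unlocked with gain $x$ is $\mathbb P[\text{alive at }t,\ D(t)=x]$.*
2. *$1-s_{c'c}(t)=F_c^{h_{cc'}}(t)$.*

*For $t\le t_2$, the error in the second statement is $O(n^{-1/2}d^{-0.005})$. All the $s_{cc'}(t)$ are at least $c_0$.*

We assume these conclusions from now on. Since $\Theta(d)$ stubs are never hit, $F_c^{\pm1}=F_c^0+o(1)$.

We now couple the good and bad particles of one side, writing $+$ for good and $-$ for bad. Both use the same thresholds $\beta$ and the same unit-rate Poisson process on $[0,d]$. The gain of class $c$ is the number of points in $(L_c(t),R_c(t)]$ minus the number outside, where
$$L_c=1\mp\tfrac12(p-q)\Delta_0+\sum_{c':\,h_{cc'}=1}\lambda_{cc'}(1-s_{cc'}),$$
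$$R_c=\tfrac d2+1\pm\tfrac12(p-q)\Delta_0+\sum_{c':\,h_{cc'}=-1}\lambda_{cc'}(1-s_{cc'}).$$
The upper signs are for the good class. Each gain process has the correct law.

Call $R_+-R_-$ the *upper gap* and $L_--L_+$ the *lower gap* of the side. Put
$$X^h=\tfrac d2\,(F_+^h-F_-^h).$$
As long as both gaps are nonnegative, the good particle's gain is at least the bad particle's. In that case
$$X^h(t)=\tfrac d2\,\mathbb P[\text{with shift }h\text{, only the bad particle is alive at }t]\ \ge 0. \tag{3}$$

Conversely, substitute Lemma 4.1 into the definitions of $L_c$ and $R_c$. The upper gap of $A$ (with $h=-1$) and the lower gap of $B$ (with $h=1$) equal
$$\theta X_A^h(t)+\frac{\theta d\Delta_0}{n}\bigl(1-F^h_{A,+}(t)-F^h_{A,-}(t)\bigr)+O(d\cdot\text{error}). \tag{4}$$
The same holds with the sides exchanged. The factor in parentheses is at least $1/2$.

By (1), $L_c$ stays in $[0,(1/8-c_0)d]$ and $R_c$ stays in $[d/2,(5/8-c_0)d]$. Let $Z$ be the number of points in $(d/8,d/2]$ minus the number in $(5d/8,d]$. It is a summand of both gains at all times, has variance $3d/4$, and is independent of the other points and the thresholds. We use two properties repeatedly.

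**Sliding.** For $|j|\le10H$, replacing $Z$ by $Z+j$ changes any probability by a factor $1+O(|j|\log d/\sqrt d)$, up to a negligible additive term (Fact A.4). Lowering $Z$ keeps a live particle alive.

**Displacement.** By Lemma 4.1 and sliding, $L_c$ and $R_c$ advance by $O(j)$ during a time interval of length $j\ge d^{0.1}$. The *height* $D(t)-\mathbb ED(t)$ is a martingale. Outside negligible probability, it therefore varies by at most $\sqrt j\log d$ on that interval.

### 4.2 The Growth of the Gaps

A sudden fall of the top gain could erase the advantage of the good vertices. The first lemma rules this out.

**Lemma 4.2** (proved in SuppMat C). *Let $t_1\le s\le K$. For each class, the probability that the particle is alive at $s$ and has $D(t)>\mathrm{top}(t)+2H$ at some move from its side in $[s,\min(s+\ell,K))$ is at most $2d^{-100}$.*

It follows that a gap that lasts for time $\ell$ is amplified, and that a brief advantage cannot disappear entirely.

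**Lemma 4.3** (proved in SuppMat C). *Let $t_1\le s\le t\le K$, and suppose all gaps are nonnegative before $t$. Fix a side.*

1. *If $t=s+\ell$ and its upper gap is at least $g$ on $[s,t)$, where $0<g\le H$, then $X^{\pm1}(t)\ge c_0\,g\,d^{0.14}$.*
2. *If $t\le s+\ell$ and $X^0(s)\ge d^{-49}$, then $X^{-1}(t)\ge\exp(-d^{0.38})$.*

Over a whole pass, the first statement yields only a factor $n^{o(1)}$. The next lemma supplies the required power of $n$.

**Lemma 4.4** (proved in SuppMat C). *Suppose $K\ge t_4$, all gaps are nonnegative up to $t_4$, and $X_A^0,X_B^0\le d^{-49}$ on $[t_1,t_4]$. There is a constant $M$ such that the following holds for $t\in[t_3,t_4-1]$. If both gaps of a side are at least $ge^{\gamma(u-t)}$ at all times $u\in[t-M,t)$, then*
$$\theta X^{\pm1}(t)\ge(1+c_0)g.$$

### 4.3 From Imbalance $\sqrt n$ to Convergence

*Proof of Theorem 1.2.* We proceed in four steps.

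**The gaps stay positive.** Before time $t_2$, the middle term of (4) is at least $c_0d/(\sqrt n\log d)$, which dominates the error. Induction over the moves, using (3), shows that every gap is at least $n^{-1/2}$ plus the corresponding term $\theta X^h\ge0$.

Apply Lemma 4.3(1) repeatedly between $t_1$ and $t_2$. There is room for order $d^{0.23}$ intervals of length $\ell$. Unless $K$ comes first, all gaps exceed
$$g_1=n^{-1/2}\exp(d^{0.1})$$
on $[t_2-\ell,t_2]$. This dominates the error in (4) at all times. By Lemma 4.3(1) and induction, all gaps then remain above $g_1$ until $K$.

**The advantage becomes visible.** Suppose for a contradiction that $K=t_{\max}$. We claim that $X^0(s)>d^{-49}$ on some side at some time $s\in[t_1,t_4]$.

Otherwise, (4) and sliding show that the gaps are $o(1)$ on this interval. But Lemma 4.4 and (4) show by induction that the gaps at time $t\in[t_3,t_4-1]$ are at least $g_1e^{\gamma(t-t_3)}$. At time $t_4-1$ this equals
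$$n^{-1/2+\gamma\tau(a+b)/2+o(1)},$$
which tends to infinity by (1). This proves the claim. Say the side is $A$.

**The advantage takes over.** By Lemma 4.3(2) and (4), the upper gap of $A$ is at least $c_0\exp(-d^{0.38})$ on $[s,s+\ell]$. After $O(d^{0.38})$ applications of Lemma 4.3(1), it is at least $c_0d^{0.51}$. This bound holds from time $s+d^{0.9}$ until $K$.

The good particle is alive with probability at least $1/2$, so Chebyshev's inequality gives $\mathrm{top}(t)\ge\mathbb ED_+(t)-3\sqrt d$. Also, $\mathbb ED_+-\mathbb ED_-$ is twice the sum of the two gaps. Hence the bad particle has negligible probability of being marked after time $s+d^{0.9}$.

By Lemma 4.1, $m_A$ increases by at least $nd^{-0.1}$ during the next $d^{0.9}$ units of time. This contradicts the definition of $K$.

**Conclusion.** We have shown $K<t_{\max}$. By (3) and Lemma 4.1, both $m_A(K)$ and $m_B(K)$ are at least $-\sqrt n\,d^C$. So one of them is at least $nd^{-0.3}$.

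After the current swap, the imbalance $\Delta_0+(m_A+m_B)/2$ is at least $nd^{-0.3}/4$. By Lemma 3.1, the first pass ends with $|\omega|\ge1/2-o(1)$. Theorem 1.1 now gives both statements, since $\sqrt a-\sqrt b>1$ implies $(a-b)^2>a+b$.

For the running time, keep the vertices in buckets by gain. The maximum degree is $O(\log n)$, so the selection procedure in the proof of Lemma 4.1 and the gain updates take polylogarithmic time per swap. $\square$

# Supplementary Material

## A Auxiliary Claims

**Fact A.1** ([15, Theorem 5.2]). *With high probability, the adjacency matrix $\mathbf A$ satisfies $\|\mathbf A-\mathbb E\mathbf A\|\le C\sqrt d$.*

By Chernoff bounds, the maximum degree is also $O(d)$ with high probability.

**Fact A.2** ([16]; [10, Theorem 1]). *Take a uniform simple graph with given degrees $r_v=O(d)$, with degree sum $m\ge n$, that avoids $d^{O(1)}$ forbidden pairs. An allowed pair $uv$ is an edge with probability $(1+O(d^C/n))r_ur_v/m$. The same holds for bipartite graphs, with $m$ the number of edges.*

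The switching used in [10] preserves a bipartition, so its proof covers both cases. Applying the fact twice gives the probabilities of pairs of edges.

**Fact A.3** (Freedman [18]). *For a martingale with increments bounded by $J$, the probability that it ever deviates by $y$ while its predictable variance is at most $v$ is at most $2\exp(-c_0y^2/(v+Jy))$.*

The same bound holds, with $J=1$ and $v$ the mean, for a *read-2* sum. This is a sum of $[0,1]$-valued functions $f_i$ of independent variables, where each variable affects at most two functions. It follows from Finner's inequality $\mathbb E\prod e^{zf_i}\le\prod(\mathbb Ee^{2zf_i})^{1/2}$ [6].

**Fact A.4** (Local limit theorem). *Let $Y$ be a difference of independent Poisson variables with means $\Theta(d)$, and let $v$ be its variance. For integers $y$ with $|y-\mathbb EY|\le d^{0.6}$,*
$$\mathbb P[Y=y]=(1+o(1))(2\pi v)^{-1/2}e^{-(y-\mathbb EY)^2/2v}.$$
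*If the two means are equal, then $\mathbb P[Y=y+1]/\mathbb P[Y=y]=1+O((1+|y|)/d)$ in this range. Deviations beyond $\sqrt d\log d$ have negligible probability.*

## B Proofs of Section 3

Let $\zeta$ and $x$ be the $\pm1$ vectors of the communities and the current bisection. By Fact A.1,
$$\mathbf A=\tfrac{p+q}2\mathbf 1\mathbf 1^T+\tfrac{p-q}2\zeta\zeta^T+W,\qquad\|W\|\le C\sqrt d.$$
Thus a good vertex has gain $\theta d\omega-x_v(Wx)_v$, and
$$\mathrm{cut}(x)=\text{const}-\tfrac12\theta dn\omega^2-\tfrac14x^TWx. \tag{5}$$

*Proof of Lemma 3.1.* Put $\delta=d^{-0.3}/2$ and $y=d^{0.6}$. For any bisection, at most $Cnd^{-0.2}$ vertices have $|(Wx)_v|>y$. Follow the pass for as long as $\omega\ge\delta/2$ and each side has more unlocked good vertices than this. Each chosen swap then has value at least $2\theta d\omega-2y-2$.

Call a swap *imperfect* unless both its vertices are good. By (5), every swap increases $x^TWx/4$ by at least $-3y$, and an imperfect swap increases it by at least $\theta d\delta-3y$. Over $j$ swaps, the total increase is at most $C\sqrt{djn}$. So the number of imperfect swaps among them is at most
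$$Cjd^{-0.1}+Cd^{-0.2}\sqrt{jn}\le C(jd^{-0.05}+nd^{-0.35}).$$

It follows that $\omega$ never falls more than $O(d^{-0.35})=o(\delta)$ below its starting value. The phase therefore ends when one side has only $o(n)$ unlocked good vertices. That side then contains at most $j_0+o(n)$ misplaced vertices, so $\omega\ge1-2j_0/n-o(1)$.

By (5), passing to a bisection with a smaller cut decreases $\omega^2$ by at most $O(d^{-1/2})$. $\square$

*Proof of Lemma 3.2.* The *margin* of a vertex is its number of neighbors in its own community minus its number in the other. A Chernoff bound with parameter $\frac12\log(a/b)$ shows that the margin is below $\varepsilon\log n$ with probability at most
$$n^{-(\sqrt a-\sqrt b)^2+O(\varepsilon)+o(1)}.$$
So for a small constant $\varepsilon$, with high probability all margins are at least $\varepsilon\log n$. By Fact A.1, every set $U$ of size $o(n)$ spans $o(d)|U|$ edges.

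Let $S$ be the initial misclassified set. Let $U$ consist of $S$ and the vertices moved so far. Call a vertex *heavy* if it has at least $\frac\varepsilon4\log n$ neighbors in $U$. A vertex that is not heavy has gain at least $\frac\varepsilon2\log n$ if it is misplaced, and at most $-\frac\varepsilon2\log n$ otherwise.

While each side has an unlocked vertex of $S$ that is not heavy, every vertex moved from outside $S$ is therefore heavy. As long as $|U|\le3|S|$, the set $U$ contains only $o(|S|)$ heavy vertices. Hence $|U\setminus S|=o(|S|)$ throughout this phase, and the phase ends with $o(|S|)$ misclassified vertices.

A bisection with $k=o(n)$ misclassified vertices has a cut exceeding the planted cut by between $\frac\varepsilon2k\log n$ and $Cdk$. By (5), the best bisection of the pass has $o(n)$ misclassified vertices. Comparing cuts shows that it has $o(|S|)$. In particular, the pass brings no improvement when $S$ is empty. $\square$

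## C Proofs of Section 4

### Proof of Lemma 4.1

The *state* of an unlocked vertex is $z=(x,r)$, where $x$ is its gain and $r$ lists its numbers of unlocked neighbors in the four classes. For a particle, $r$ lists the unhit stubs. We discard particles with more than $Cd$ stubs, which have probability at most $n^{-5}$. There are then $O(d^5)$ states.

By Fact A.1, with high probability $E_{cc'}(t)\ge c_0nd$ up to time $K$. We stop the exploration if this fails. By (2), all the $s_{cc'}$ are bounded below.

**Step 1: Exploration.** Reveal all initial states, and reveal the remaining edges of a vertex when it moves. Between any two classes, the unrevealed edges are uniform given their degrees and the pairs already examined.

Let $\Sigma$ be the sum of the two top gains. The optimal swap value is $\Sigma$, $\Sigma-1$ or $\Sigma-2$. For each value in turn, scan in random order the vertices $u\in A$ that have a partner $v$ with $D_u+D_v$ equal to that value. Query these pairs, and accept $u$ at the first non-edge. For the value $\Sigma-2$, the scan also includes all top vertices of $A$, which are accepted without a query. This implements our tie-breaking rule. After $u$ moves, its partner is a uniform vertex of top updated gain in $B$.

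Each swap reveals at most one non-edge by a query, and one endpoint of it is immediately locked. By Fact A.2, each new query finds an edge with probability at most $d^C/n$. So with high probability only $d^{O(1)}$ edges are ever discovered by queries.

If the first query of a swap is a non-edge, the moved vertex is the first top vertex $u_0$ scanned. Otherwise, the swap locks an endpoint of a discovered edge. This is clear if $u=u_0$. If $u\ne u_0$, then all top vertices of $B$ have discovered edges to $u_0$. Either $v$ is one of them, or $u$ was queried against them and rejected at a higher value. Thus only $d^{O(1)}$ swaps are exceptional.

Fix a class $c$, and split each move into a *removal step* and a *hit step*. Let $Y_i$ be the counting measure of the states of its unlocked vertices before step $i$. Let $\mu_i$ be $|c|$ times the law of the particle's state restricted to being alive, and let $\nu_i$ be the same without that restriction.

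Write $\kappa_i(x)$ for the marking probability, which is zero in hit steps. Write $P_i$ for the particle's transition matrix, which is the identity in removal steps. Both are known before the step. With $Q_i=(1-\kappa_i)P_i$,
$$\mu_{i+1}=\mu_iQ_i,\qquad Y_{i+1}=Y_iQ_i+\xi_{i+1}.$$
By Fact A.2, the $\xi_i$ are martingale differences of $\ell_1$ norm $O(d)$, apart from remainders of total norm $d^{O(1)}$. These remainders are absorbed in every estimate below. Put $\xi_0=Y_0-\mu_0$.

**Step 2: Noise without marks.** Let $P_{j\to i}=P_j\cdots P_{i-1}$. For a stopping time $\sigma$, define
$$N_i=\sum_{j\le i}\xi_jP_{j\to i},\qquad N_i^\sigma=\sum_{\sigma<j\le i}\xi_jP_{j\to i},\qquad \nu_i^\sigma=Y_\sigma P_{\sigma\to i}.$$
A *box* is a product of intervals in the five state coordinates. We claim that with high probability, for all $i$ and all boxes $S$,
$$|N_i(S)|\le\log d\,\sqrt{\nu_i(S)+nd^{-200}}. \tag{6}$$
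The same holds for $N^\sigma$ and $\nu^\sigma$, simultaneously for any fixed family of $d^{O(1)}$ stopping times.

Fix $s^*\in[0,1]^4$ on a grid of mesh $d^{-300}$. While $s_{cc'}\ge s^*_{c'}$ for all $c'$, let $f_i(z)$ be the probability of landing in $S$ from $z$ when each unhit stub of type $c'$ stays unhit with probability $s^*_{c'}/s_{cc'}$. Then $f_i=P_if_{i+1}$, so
$$\langle N_i,f_i\rangle=\sum_{j\le i}\langle\xi_j,f_j\rangle.$$
The first term is a centered read-2 sum, up to an error $d^{O(1)}$ from Poisson approximation. The other terms form a martingale.

To bound its variance, consider $\Psi_i=\langle Y_i,f_i^2-2f_i\rangle$.

- In a removal step, the variance is at most $\langle Y_i,\kappa_if_i\rangle$, which is at most the expected increase of $\Psi$.
- In a hit step, let $\pi_v$ be the probability that $v$ is hit and $\delta_v$ the resulting change in $f_{i+1}$. By Fact A.2, the covariances sum to at most $d^C/n$. So the variance is at most $\sum_v\pi_v\delta_v^2+d^C/n$, and this sum is the expected increase of $\Psi$ up to the same error.

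We have $\Psi_0\ge-2\langle Y_0,f_0\rangle$ and $\Psi_i\le0$. By Azuma's inequality, the total variance is at most $2\langle Y_0,f_0\rangle+\sqrt n\,d^C$, outside negligible probability.

Fact A.3 now bounds $|\langle N_i,f_i\rangle|$ by $\frac14\log d\,(\langle\nu_i,f_i\rangle+nd^{-200})^{1/2}$, again outside negligible probability. Take a union bound over the $d^{O(1)}$ choices of $S$ and $s^*$.

For a given $i$, choose $s^*$ just below the current values. Then $\|f_i-1_S\|_\infty\le Cd^{-299}$. Replacing $f_i$ by $1_S$ costs at most $Cd^{-294}\max_{S'}|N_i(S')|$. Maximizing first over $S$ bounds this maximum by $\sqrt n\log d$, and (6) follows. The proof started at $\sigma$ is identical.

**Step 3: The general error bound.** Fix a final step $e$ and a function $0\le f\le Cd$. Put $\varphi_i=Q_i\cdots Q_{e-1}f$. The recursions give
$$\langle Y_e-\mu_e,f\rangle=\langle N_e,f\rangle-\sum_{i<e}\langle N_i,\kappa_i\varphi_{i+1}\rangle. \tag{7}$$

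Split the steps into $O(d)$ blocks, in each of which a particle is hit with probability at most $1/2$. Start a particle in state $z$ at the beginning of a block. The events "no hit before step $i$, and the last mark is at $i$" are disjoint. Summing over the blocks gives
$$\sum_i\kappa_i(z)\varphi_{i+1}(z)\le Cd\max f. \tag{8}$$
The same argument shows that hit sequences of negligible probability contribute negligibly to this sum.

By (6)–(8), $|\langle Y_e-\mu_e,f\rangle|\le\sqrt n\,d^C$. This proves the first statement.

For the second, take $f=r_{c'}$. The size-biasing identity for Poisson variables gives
$$\langle\mu_e,f\rangle=|c|\lambda_{cc'}s_{cc'}(1-F_c^{h_{cc'}}),\qquad \langle Y_e,f\rangle=E_{cc'}.$$
With high probability $E_{cc'}(0)=|c|\lambda_{cc'}+O(\sqrt{nd}\log d)$. The second statement now follows from (2).

**Step 4: The error before time $t_2$.** It remains to show that (7) is $O(\sqrt n\,d^{0.995})$ for $f=r_{c'}$. Put $\tau_2=d^{-0.26}$ and $w=d^{0.37}\log d$. There are $O(n\tau_2)$ steps, and $1-s_{cc'}=O(\tau_2)$.

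Call $r$ *typical* if each coordinate is within $\sqrt d\log d$ of its mean. From a typical state, outside negligible probability, the subsequent hit counts stay within $w$ of their unconditional means and the height changes by less than $w/2$. By (6) and (8), atypical states and atypical hit sequences contribute $O(\sqrt n)$ to the sums below, so we omit them.

Let $y$ be the smallest integer such that the top gain has height at most $y$ at some removal step from this side before $e$. Let $\sigma$ be the first such step. It is one of $O(d)$ stopping times, indexed by $y$. Splitting (7) at $\sigma$ gives
$$\langle N_e,f\rangle-\langle N_\sigma,P_{\sigma\to e}f-\varphi_\sigma\rangle-\sum_{i<\sigma}\langle N_i,\kappa_i\varphi_{i+1}\rangle-\sum_{\sigma\le i<e}\langle N_i^\sigma,\kappa_i\varphi_{i+1}\rangle. \tag{9}$$
If there has been no such removal step, only the first term is present.

Since $P_if$ is a scalar multiple of $f$, Azuma's inequality bounds the first term by $C(d\sqrt{n\tau_2}+\sqrt{nd})\log d$.

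In the two sums, only heights in $[y-1,y+w]$ matter:

- There are no marks below this band.
- Before $\sigma$, a particle above the band needs an atypical hit sequence to avoid a mark at $\sigma$.
- After $\sigma$, the measure $\nu_i^\sigma/n$ is negligible above the band, because $Y_\sigma$ has no mass above height $y$. So (6) and (8) apply as for atypical states.

A particle of height above $y+1$ is marked at $\sigma$. Hence this event has probability $O(\tau_2)$. By Fact A.4, at any step each level of height at least $y-w$ has probability $O(\tau_2\log d/\sqrt d)$. Step 3 gives $\nu_i^\sigma(S)\le\nu_i(S)+\sqrt n\,d^C$. So on boxes within one such level, both $N_i$ and $N_i^\sigma$ are bounded by
$$b_*=\sqrt n\,d^{-0.38}\log^2d.$$

Conditioning on the vector $m$ of future hit counts gives
$$\varphi_{i+1}(x,r)=\sum_m\psi(x,m)\,(r_{c'}-m_{c'})\prod_{k=1}^4\mathbb P[\mathrm{Bin}(r_k,\pi_k)=m_k].$$
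Here $\pi_k$ is the probability that an unhit stub of type $k$ is hit before step $e$, and $\psi\in[0,1]$ does not depend on $r$.

For typical $r$ and $m$, increasing $r_k$ by one multiplies its factor by $1+O(w/d)$. Each factor therefore has relative total variation $o(1)$ over the typical range. Summation by parts in the four coordinates bounds the contribution of level $x$ by $Cb_*\kappa_i(x)\bar\varphi_{i+1}(x)$, where the bar denotes averaging over the Poisson law of $r$.

Now start one particle at every level whose height is within $3w$ of $y$, with Poisson stubs independent of that level. At each step, every level of the band carries expected mass at least $1/2$, and the unhit stubs are Poisson independently of the level. Decomposing by the last mark gives
$$\sum_i\sum_{x\text{ in the band}}\kappa_i(x)\bar\varphi_{i+1}(x)\le Cwd.$$
So the two sums in (9) are $O(b_*wd)=O(\sqrt n\,d^{0.99}\log^3d)$.

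Finally, consider $P_{\sigma\to e}f-\varphi_\sigma$. Below height $y-w$ it is negligible on typical states. Above height $y+1$ it is a multiple of $r_{c'}$, hence a combination of $O(d)$ box indicators, and it contributes $O(d\sqrt{n\tau_2}\log d)$. The $O(w)$ levels in between contribute $O(b_*wd)$ by the same summation by parts. $\square$

### Proof of Lemma 4.2

Let $x$ be the largest number such that, with probability at least $d^{-100}$, the particle is alive at $s$ with height at least $x$. Then $-2\sqrt d\le x\le\sqrt d\log d$.

Outside negligible probability, the height varies by $o(H)$ between $s-t_1$ and $\min(s+\ell,K)$. It therefore suffices to show that the top gain stays above height $x-H$ on the interval in the lemma.

By the choice of $x$, the top gain had height at least $x-o(H)$ throughout $[s-t_1,s)$. The particle is first marked in this interval with probability at least $t_1/d=d^{-0.265}$. So with probability at least $c_0d^{-0.265}$, it is alive at time $s-t_1$ with height at least $x-H/5$.

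Write the height at time $s-t_1$ as $Z+Z'$, where $Z'$ has variance $d/4$. Let $\mathcal G$ be the event, independent of $Z$, that some value of $Z$ makes the particle alive then with height at least $x-H/5$. Put $z=x-H/5-Z'$. With the inner probability taken over $Z$,
$$\mathbb E\bigl[1_{\mathcal G}\,\mathbb P[Z\ge z]\bigr]\ge c_0d^{-0.265}.$$

We may add the restriction $Z'\le\sqrt{0.133\,d\log d}$, which fails with probability at most $d^{-0.266+o(1)}$. We may also assume $z\le\sqrt d\log d$. Fact A.4 then gives, for every integer $z'\in[z-H,z]$,
$$\mathbb P[Z=z']\ge d^{-1/2-0.089}\,\mathbb P[Z\ge z].$$
On $\mathcal G$, all these values leave the particle alive. Hence it is alive at $s-t_1$ with height in $[x-H/2,x-2H/5]$ with probability at least
$$c_0Hd^{-0.5-0.089-0.265}=c_0d^{-0.484}.$$

By the displacement bound, all but a negligible part of these particles are still alive at $s$. If the top gain fell below height $x-H$ before $s+\ell$, they would all be marked. But a first mark in an interval of length $\ell$ has probability $O(\ell/d)=O(d^{-0.49})$, a contradiction. $\square$

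### Proof of Lemma 4.3

**First statement.** The increments of $F_+^0$ and $F_-^0$ over $[s,t)$ sum to $(4+o(1))\ell/d$. If the increment of $F_-^0$ is below $\ell/d$, then $X^0(t)\ge\ell/2$. Sliding in (3) gives $X^{\pm1}(t)\ge\ell/3$, which suffices. Assume from now on that this increment is at least $\ell/d$.

The good particle dominates the particle with endpoints $L_-$ and $R_-+g1_{[s,t)}$. The latter has the law of a bad particle modified as follows. Fix an interval of length $g$ just below $5d/8$. Its $J\sim\mathrm{Poisson}(g)$ points switch their contribution from $-1$ to $1$ at time $s$.

Fix $h=\pm1$ and condition on $J=j\le3H$. Let $q_i$ be the conditional probability that the unmodified bad particle, with shift $h$, is alive at $s$ and satisfies
$$\max_{u\in[s,t)}(D(u)+h-\beta(u))=i.$$
Conditioning on $J$ amounts to a shift of $Z$. So Lemma 4.2 and sliding give $\sum_{0\le i\le2H}q_i\ge\ell/(2d)$.

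One of these terms is at least $c_0\ell/(dH)$. Lowering $Z$ shows that $q_i\ge c_0\ell/(dH)$ for every $i\in[-2j,-1]$. On each of the corresponding events, the modified particle is marked and the original survives. Therefore
$$X^h(t)\ge c_0\frac\ell H\,\mathbb E[J1_{J\le3H}]\ge c_0\,g\,d^{0.14}.$$

**Second statement.** Use shift $-1$, and put $\delta=d^{-60}$. A first mark in $[s,s+\delta]$ has probability $O(\delta/d)$. So with probability at least $d^{-50}$, the good particle is marked before $s$ and the bad one is alive at $\min(t,s+\delta)$. This settles $t\le s+\delta$.

For larger $t$, Lemma 4.1 and sliding show that $L_-$ advances by at least $c_0\delta$ during $[s,s+\delta]$. Choose an interval $\Gamma$ of length $d^{-70}$ that it crosses. Restrict the event above further, so that $\Gamma$ is empty and the bad particle's gain is at most $\mathrm{top}+2H$ until time $t$. By Lemma 4.2 and sliding, its probability is still at least $d^{-50}/2$.

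Now insert $j=\lceil2H\rceil$ points into $\Gamma$ and lower $Z$ by $j$. Neither gain changes before $s$. The bad particle's gain never increases, and after $s+\delta$ it is lower by $2j$. So the bad particle is alive at $t$, while the good one is not.

This change multiplies the probability by at least $c_0d^{-70j}/j!=\exp(-O(H\log d))$. The claim follows from (3). $\square$

### Proof of Lemma 4.4

Fix a side. For its bad particle, define
$$\rho(u,x)=\tfrac d2\,\mathbb P[\text{alive at }u,\ D(u)=x],\qquad T(u,x)=\sum_{x'\ge x}\rho(u,x').$$
Put $U(u,x)=T(u,x-2)-T(u,x)$ and $\varepsilon=\log d/\sqrt d$. Let
$$\mathcal Lf(x)=f(x-2)-2f(x)+f(x+2).$$
We show that $\rho$ is almost stationary near the top gain, and then compute the response to a small gap.

**Step 1: An obstacle problem.** On $[t_1,t_4]$, the hypothesis gives $F_c^0(u)=2u/d+O(d^{-50})$ for every class. So mass is marked at total rate one.

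Consider a time interval of length $d^{-10}$. By Lemma 4.1 and sliding, every $s_{cc'}$ decreases over it at average rate $(1+O(\varepsilon))2/d$. Outside negligible probability, the particle has $(1+O(\varepsilon))\lambda_{cc'}s_{cc'}$ unhit stubs of type $c'$. Its gain therefore jumps by $2$ and by $-2$, each at rate $1+O(\varepsilon)$.

Interpolate $T$ linearly between multiples of $d^{-10}$, which changes it by $O(d^{-8})$. We obtain
$$\partial_uT=\mathcal LT-\chi+e,\qquad |e(u,x)|\le C\varepsilon\bigl(U(u,x)+U(u,x+2)\bigr)+d^{-5}. \tag{10}$$
Here $\chi\in[0,1]$ is, up to the last error term, the rate at which mass is marked at levels at least $x$.

On the set $\Omega=\{T>d^{-5}\}$ we can take $\chi=1$. Indeed, by Lemma 4.1 the side then has an unlocked vertex of gain at least $x$, so there are no marks below $x$.

We have $T\le d$. Fact A.4 gives $U=O(\sqrt d)$, so $|e-\chi|=O(\log d)$. Apply Duhamel's formula from time $t_1$, with the standard random walk bound $\|\mathcal Le^{u\mathcal L}\|_{\infty\to\infty}\le C/(1+u)$. For $u\ge t_3/2$, this gives
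$$|\mathcal LT|,\ |\partial_uT|\le\Lambda:=C\log^2d.$$

Put $V=U+\Lambda$. Since $U(u,x)-U(u,x+2)=\mathcal LT(u,x)$, it follows that
$$|e|\le C\varepsilon V,\qquad\text{and}\qquad|\partial_uV-\mathcal LV|\le C\varepsilon V\ \text{ on }\Omega. \tag{11}$$

**Step 2: Local stationarity.** Fix a constant $M$, and let $y$ be the smallest top gain during $I=[t-M,t]$. We claim that
$$T(u_0,x_0)-T(u_1,x_0)=o(1)\quad\text{for }u_0,u_1\in I\text{ and }|x_0-y|=O(1). \tag{12}$$

Just after the minimum is attained, no live mass lies above $y$. The bounds of Step 1 therefore give $V(u_0,x_0)\le C\Lambda$.

Let $W_j$ be the continuous-time walk with generator $\mathcal L$, started at $x_0$. Stop the process $(u_0-j,W_j)$ at the time $\sigma$ when it leaves $\Omega$ or $j$ reaches $\ell_0=d^{0.45}$. Since $\varepsilon\ell_0=o(1)$, (11) shows that the expectation of $V$ along the stopped process is always at most $C\Lambda$.

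At time $u_0-\ell_0$, the mass above level $y+3H$ is $o(1)$. This follows from Lemma 4.2 and displacement, because the mean gain changes by only $O(\varepsilon\ell_0)$ over this period. By sliding, for $y-H\le x\le x'\le y+3H$ we also have $\rho(x')\le2\rho(x-1)+o(1)$ at that time. Hence
$$T(u_0-\ell_0,x)\le CH\,V(u_0-\ell_0,x)\qquad\text{for }x\ge y-H.$$
The walk goes below $y-H$ with negligible probability. Dynkin's formula applied to (10), together with $T\ge0$, gives
$$\ell_0\,\mathbb P[\sigma=\ell_0]\le\mathbb E\sigma\le\mathbb E\,T(u_0-\sigma,W_\sigma)+C\varepsilon\ell_0\Lambda\le CH\Lambda.$$

Now let $\Phi(u,x)=T(u,x)-T(u+u_1-u_0,x)$. It is at most $M\Lambda$ everywhere and at most $d^{-5}$ outside $\Omega$. On $\Omega$ we have $\chi=1$, so $\partial_u\Phi-\mathcal L\Phi\le C\varepsilon V$. A second application of Dynkin's formula yields
$$\Phi(u_0,x_0)\le d^{-5}+C\Lambda^2H/\ell_0+C\varepsilon\ell_0\Lambda=o(1).$$
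Exchanging $u_0$ and $u_1$ proves (12).

**Step 3: The limiting profiles.** By (12), the live mass above $y$ is $o(1)$ throughout $I$. By (10), the marking rate at a level $x=y+O(1)$, averaged over any fixed subinterval, is $\mathcal L\rho(x)+o(1)$. These rates are nonnegative, vanish below $y$, and sum to $1+o(1)$.

Take any sequence of runs and times satisfying the hypotheses. Pass to a subsequence on which $\rho(y)\to\rho_0$ and $\rho(y-1)\to\rho_1$. The limiting marking rates at $y+2$, $y+1$ and $y$ are $\rho_0$, $\rho_1$ and $1-\rho_0-\rho_1$.

Treat the two parities separately. Number the levels of each parity downward by $k=0,1,\dots$, starting at $y$ or $y-1$. Since $\mathcal L\rho=0$ below $y$, each limiting profile has the form
$$\rho(k)=\alpha(f+k),\qquad 0\le f\le1.$$
For the parity of $y-1$, we have $\alpha=\rho_1$ and $f=1$. For the parity of $y$, we have $\alpha=1-\rho_1$ and $\alpha f=\rho_0$. The two values of $\alpha$ sum to one.

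Suppose $\alpha>0$. Dividing the marking rate at each level by its mass identifies the limiting motion of a particle. It jumps each way at rate one, is marked at rate $(1-f)/f$ at level $0$, and is marked immediately above level $0$. If $f=0$, it is also marked immediately at level $0$.

Let $\psi_k$ be the probability that this walk, started at level $k$, is marked before an independent exponential time of rate $\gamma$. Define $\eta\in(0,1)$ by $(1-\eta)^2=\gamma\eta$, and put $z=\eta+f(1-\eta)$. The first-step equations give
$$\psi_{-1}=1,\qquad\psi_k=\eta^{k+1}/z\quad(k\ge0).$$
Consequently,
$$\sum_{k\ge0}\alpha(f+k)(\psi_{k-1}-\psi_{k+1})=\alpha\,\frac{z+\eta/z}{1-\eta}\ \ge\ \frac{2\alpha\sqrt\eta}{1-\eta}=\frac{2\alpha}{\sqrt\gamma}. \tag{13}$$

**Step 4: The response to a gap.** Let $\hat g(u)=ge^{\gamma(u-t)}$ on $I$, and let $\hat g=0$ earlier. By (4), the gaps on $I$ are $O(d^{-49})$, and hence so is $g$.

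Consider the intermediate particle with endpoints $(L_+,R_-)$. It lies between the good and bad particles. On $I$, its live profile therefore differs from $\rho$ by $o(1)$. By sliding, the same holds at bounded distance from $y$ after any bounded shift of its gain.

The good particle dominates the one with endpoints $(L_+,R_-+\hat g)$. The bad particle is dominated by the one with endpoints $(L_++\hat g,R_-)$. As in Lemma 4.3, these two have the law of the intermediate particle with extra upward or downward jumps, respectively, at Poisson intensity $d\hat g$.

Keep only the event that there is exactly one extra jump and that it occurs after time $t-M$. Conditioning on this event shifts the gain by one, up to a total variation error $O(g)$. Let $\psi(j,x)$ be the probability that the limiting walk from gain $x$ is marked within time $j$. Fatou's lemma gives
$$\liminf\frac{X^h(t)}g\ \ge\ \int_0^M\gamma e^{-\gamma j}\sum_x\rho(x)\bigl(\psi(j,x+2)-\psi(j,x-2)\bigr)\,dj.$$

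A walk at depth $k$ needs at least $k$ jumps before it can be marked. Summation by parts thus bounds the inner sum by $C(1+j)$, uniformly over the limiting profiles. So as $M\to\infty$, the integral converges uniformly to the sum of the left sides of (13) over the two parities. This sum is at least $2/\sqrt\gamma$.

Since $2\theta/\sqrt\gamma>1$ by (1), a large enough constant $M$ gives $\liminf\theta X^h(t)/g\ge1+2c_0$ along the subsequence. The original sequence was arbitrary, which proves the lemma. $\square$
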